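# Universal posterior consistency in conditional distribution estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consistency theorems for Bayesian density regression place the true conditional density in the Kullback–Leibler support of the prior. We show that probit stick-breaking mixtures of Gaussian linear regressions need no assumption on the true conditional density or on the law of the predictors. Let the sticks be probit transforms of independent copies of a Gaussian process on $[0,1]^p$ with covariance $\tau^2e^{-A|x-x'|^2}$ and random $A$. The posterior is always weakly consistent. It is always $L_1$-consistent if $E\exp(A^{p/2+\eta})<\infty$ for some $\eta>0$. The exponent $p/2$ is sharp: $L_1$-consistency holds throughout the Kullback–Leibler support, for all predictor laws, if and only if $E\exp(cA^{p/2})<\infty$ for some $c>0$. In particular, a gamma prior on $A$ is universally consistent with one predictor and can be inconsistent with three. The proofs use a version of Schwartz's theorem without the Kullback–Leibler condition, and a sieve whose entropy is of smaller order than its number of mixture components.

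**AMS subject classifications:** Primary 62G07, 62G20; secondary 60G15.

**Keywords and phrases:** Bayesian nonparametrics, Density regression, Inconsistency, Probit stick-breaking process, Universal consistency.

## 1. Introduction

A standard Bayesian model for the distribution of a response $y$ given predictors $x$ is

$$f(y\mid x)=\sum_{h=1}^\infty \pi_h(x)\,k_h(y\mid x),\qquad \pi_h(x)=V_h(x)\prod_{l<h}\{1-V_l(x)\}, \tag{1.1}$$

where the $k_h$ are Gaussian linear regressions and the $V_h$ are random functions with values in $(0,1)$. The construction goes back to MacEachern (1999). The probit stick-breaking process takes $V_h=\Phi(\alpha_h)$ (Chung and Dunson, 2009), with Gaussian processes $\alpha_h$ in Rodríguez and Dunson (2011).

Pati, Dunson and Tokdar (2013) proved posterior consistency for this model under two kinds of assumptions. The true density is bounded, positive and continuous, has more than two moments, and satisfies two logarithmic integrability conditions. The prior forces $\alpha_h$ to become nearly constant as $h$ grows, which excludes identically distributed sticks. They conclude that flexibility in the weights has to be damped by the prior.

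Barrientos, Jara and Quintana (2012), Norets and Pelenis (2014) and Iturriaga, Sing Long and Jara (2022) give related support and consistency results. Contraction rates for other priors, at smooth densities, are obtained by Shen and Ghosal (2016), Norets and Pati (2017) and Norets and Stenborg Petterson (2026).

This theory rests on the Kullback–Leibler (KL) condition of Schwartz (1965). So does the theory for Gaussian mixtures without predictors, from Ghosal, Ghosh and Ramamoorthi (1999) and Tokdar (2006) to Canale and De Blasi (2017) and the recent preprint arXiv:2612.37389. Kleijn and Zhao (2017) replace KL neighborhoods by metric balls, but require uniform moment bounds on likelihood ratios. The restriction is substantial, since the KL support of (1.1) is a meager set (Remark 5.4). By contrast, nearest neighbor methods have been known since Stone (1977) to be consistent without regularity assumptions.

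In this article we prove a Bayesian counterpart of Stone's theorem. The ordinary posterior of (1.1), under a fixed prior with identically distributed components, is strongly consistent at **every** conditional density and **every** predictor distribution. No damping across components is needed. What matters is the tail of the inverse bandwidth of a single stick, and we find its critical exponent. Below that exponent, commonly used hyperpriors give a posterior that is weakly but not strongly consistent, even at a two-component normal mixture in the KL support.

The proof has three parts.

1. We replace the KL condition by an $L_1$ approximation property (Theorem 6.2). The argument uses the distributional fixed point equation of Sethuraman (1994). It is related in spirit to Pfanzagl's (1988) use of convexity for maximum likelihood in mixtures.
2. Without the KL condition, small prior mass no longer implies small posterior mass. We bound the posterior directly, for every data set. This requires a sieve with order $n$ components, too many to cover one at a time as Pati, Dunson and Tokdar cover their $n/\log n$. We show that all the smooth components can be covered together (Lemma 6.8).
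3. We construct the counterexample. Its mechanism, that an oscillating density can imitate a regular one, appears in Diaconis and Freedman (1993) and Barron, Schervish and Wasserman (1999). Successive small perturbations of the truth were used by Freedman (1963). The new ingredient is a design with tight clusters, on which oscillation gives an exponential gain in likelihood.

## 2. Notations

Lebesgue measure is $\lambda$, and $\phi,\Phi$ are the standard normal density and distribution function. We write $|\cdot|$ for the Euclidean norm or the cardinality of a set. $N(\delta,\mathcal A,d)$ is the least number of sets of $d$-diameter at most $\delta$ that cover $\mathcal A$. Constants $c,C$ may change from line to line, and never depend on $n$ or on the data. We use repeatedly that there are at most $2^t$ finite sequences of positive integers with sum at most $t$.

## 3. Gaussian process priors

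Let $\mathcal X=[0,1]^p$ and fix $\tau>0$. Let $A$ be any random variable with values in $(0,\infty)$, and set

$$V=\Phi(\alpha),\qquad \alpha\mid A\sim \mathrm{GP}\big(0,\ \tau^2e^{-A|x-x'|^2}\big). \tag{3.1}$$

For each value of $A$ the reproducing kernel Hilbert space is dense in $C(\mathcal X)$. Hence $\alpha$ has full support in $C(\mathcal X)$ (Tokdar and Ghosh, 2007; van der Vaart and van Zanten, 2008).

Our consistency results apply to more general continuous sticks $V:\mathcal X\to(0,1)$. We attach to $V$ an integer-valued random variable $\chi\ge1$, its *complexity*, and consider the following conditions.

- **S1.** For each $\delta>0$ there is $C_\delta$ with $\log N(\delta,\{\log V:\chi\le t\},\|\cdot\|_\infty)\le C_\delta t$ for all $t\ge1$.
- **S2.** For some constants $B,C>0$, $\log V$ is Lipschitz with constant $C\chi^B$.
- **S3.** For some $C$ and all $0<t\le1/2$, $P\{t^C\le V(x)\le t\text{ for all }x\}\ge t^C$.

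The next lemma is proved in Appendix A.

**Lemma 3.1.** *The stick (3.1) has a complexity $\chi$ satisfying S1–S3 and the following.*

*(i) If $E\exp(cA^{p/2})<\infty$ for some $c>0$, then $Ee^{c'\chi}<\infty$ for some $c'>0$.*

*(ii) If $E\exp(A^{p/2+\eta})<\infty$ for some $\eta>0$, then $E\exp(\chi^{1+\eta'})<\infty$ for some $\eta'>0$.*

## 4. Conditional density estimation

Let $Q$ be any Borel probability measure on $\mathcal X$, and put $\mu=Q\otimes\lambda$. A conditional density is a measurable $f\ge0$ on $\mathcal X\times\mathbb R$ with $\int f(y\mid x)\,dy=1$ for all $x$. We write $z=(x,y)$, $f(z)=f(y\mid x)$ and $dP_f=f\,d\mu$. The observations $Z_i=(X_i,Y_i)$ are i.i.d. from $P_0=P_{f_0}$.

A *stick-breaking prior* $\Pi$ is given by (1.1) with i.i.d. components $(V_h,k_h)$, where $V_h:\mathcal X\to(0,1)$ is continuous and $k_h$ is a strictly positive conditional density. By compactness, the weights almost surely sum to one for all $x$, and

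$$\rho:=\sup_xE\{1-V(x)\}<1 .$$

We regard $\Pi$ as the law of the whole sequence of components, including their hyperparameters. Put

$$S_K=\sum_{h\le K}\pi_hk_h,\qquad R_K=\prod_{h\le K}(1-V_h).$$

Then

$$f=S_K+R_Kf',\quad\text{where $f'\sim\Pi$ is independent of the first $K$ components.} \tag{4.1}$$

With $m(z^n)=\int\prod_{i\le n}f(z_i)\,d\Pi$, the posterior is

$$\Pi(\mathcal B\mid z^n)=m(z^n)^{-1}\int_{\mathcal B}\prod_{i\le n}f(z_i)\,d\Pi .$$

The marginal $m$ is positive everywhere and finite almost everywhere.

Following Pati, Dunson and Tokdar, we call $\Pi$ an $\mathrm{MGLR}_x$ prior when the atoms are Gaussian linear regressions. We include an intercept and use the usual base measure:

$$k(y\mid x)=\omega\,\phi\{\omega(y-\tilde x'\beta)\},\qquad \tilde x=(1,x')',\qquad \omega^2=\sigma^{-2}\sim\mathrm{Ga}(a_0,b_0). \tag{4.2}$$

Here $\beta$ has a nondegenerate normal law, and $V,\beta,\omega$ are independent. Since $\omega$ has all moments, $m$ is then finite everywhere.

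## 5. Notions of neighborhoods and the main theorem

Write $\|f-f_0\|=\int|f-f_0|\,d\mu$ for the $Q$-integrated $L_1$ distance.

**Definition 5.1.** The posterior is *weakly consistent* at $(Q,f_0)$ if, for every bounded measurable $\psi$ and $\epsilon>0$,

$$\Pi(|P_f\psi-P_0\psi|>\epsilon\mid Z^n)\to0\quad\text{a.s.}$$

It is *strongly consistent* if $\Pi(\|f-f_0\|>\epsilon\mid Z^n)\to0$ a.s. for every $\epsilon>0$. We write $(Q,f_0)\in KL(\Pi)$ if $\Pi\{\int f_0\log(f_0/f)\,d\mu<\epsilon\}>0$ for every $\epsilon>0$.

**Theorem 5.2.** *Let $\Pi$ be the $\mathrm{MGLR}_x$ prior whose sticks are independent copies of (3.1), each with its own $A$.*

*(a) For every law of $A$, the posterior is weakly consistent at every $(Q,f_0)$.*

*(b) If $E\exp(A^{p/2+\eta})<\infty$ for some $\eta>0$, the posterior is strongly consistent at every $(Q,f_0)$.*

*(c) The posterior is strongly consistent at every $(Q,f_0)\in KL(\Pi)$ if and only if $E\exp(cA^{p/2})<\infty$ for some $c>0$.*

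The positive assertions are proved in Section 6, and the necessity in (c) in Section 7.

**Corollary 5.3.** *Let $A^d$ have a gamma distribution. If $d>p/2$, strong consistency holds everywhere. If $d=p/2$, it holds on $KL(\Pi)$. If $0<d<p/2$, it fails at some point of $KL(\Pi)$.*

A fixed $A$ falls under (b). Log-normal, half-Cauchy and inverse gamma laws for $A$ give inconsistency in every dimension. The critical case $d=p/2$ is the hyperprior of van der Vaart and van Zanten (2009).

**Remark 5.4.** Schwartz's theorem cannot give (a) or (b). The prior predictive density $m(z)$ is bounded. If $(Q,f_0)\in KL(\Pi)$, Jensen's inequality gives $\int f_0\log(f_0/m)\,d\mu<\infty$, and so $\int f_0\log_+f_0\,d\mu<\infty$. Each set $\{f:\int f\log_+f\,d\mu\le j\}$ is closed by Fatou's lemma. It has empty interior, as one sees by adding a thin spike. For each $Q$, the KL support is therefore meager among conditional densities.

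**Remark 5.5.** Strong consistency implies that the posterior mean of $f$ converges to $f_0$ in $\|\cdot\|$ a.s. Because $L_1$ distances are bounded, it also implies consistency in the $\nu$-integrated distance for every probability measure $\nu\ll Q$. Since no regularity is assumed, predictors in $\mathbb R^p$ are covered after a one-to-one measurable map into $\mathcal X$.

## 6. Posterior consistency in $\mathrm{MGLR}_x$ mixtures

### 6.1. Removing the Kullback–Leibler property

**Definition 6.1.** The pair $(Q,f_0)$ is *attainable* if for every $0<\epsilon<1/4$ there is $K$ such that the event

$$\mathcal A=\big\{\inf_xR_K(x)\ge\epsilon,\ \ \|S_K-f_0\|\le4\epsilon\big\}$$

has positive prior probability.

The first $K$ components then account for most of the sample, and the remainder is a fresh copy of the prior. The observations left over may have an arbitrarily small marginal likelihood. In the following proof that marginal likelihood cancels, so it never has to be estimated.

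**Theorem 6.2.** *Let $\Pi$ be a stick-breaking prior and let $(Q,f_0)$ be attainable. Let $\mathcal B_n$ be measurable sets. Suppose there are $c>0$ and tests $\varphi_n$, based on $\lceil n/2\rceil$ observations, such that for large $n$*

$$E_{f_0}\varphi_n\le e^{-cn},\qquad \sup_{\mathcal B_n}E_f(1-\varphi_n)\le e^{-cn}.$$

*Then $\Pi(\mathcal B_n\mid Z^n)\to0$ a.s.*

*Proof.* Choose $\delta=4\epsilon\le1/4$ so small that, for all $n$,

$$(1-\delta)^{-n}\le e^{cn/2},\qquad \sum_{j\le2\delta n}\binom nj4^j\le e^{cn/4}.$$

Take $K$ and $\mathcal A$ from Definition 6.1. For a value $\xi\in\mathcal A$ of the first $K$ components, set

$$\mathcal D_\xi=\int\prod_{i\le n}\{S_K(Z_i)+\epsilon f'(Z_i)\}\,d\Pi(f'),\qquad \mathcal N=\int_{\mathcal B_n}\prod_{i\le n}f(Z_i)\,d\Pi .$$

By (4.1),

$$m(Z^n)\ge\int_{\mathcal A}\mathcal D_\xi\,d\Pi(\xi). \tag{6.1}$$

Fix $\xi\in\mathcal A$. Since $\int\min(f_0,S_K)\,d\mu\ge1-\delta$, there is a function $0\le f_*\le\min(f_0,S_K)$ with integral exactly $1-\delta$. Independently place each index $i$ in a set $I$ with probability $1-f_*(Z_i)/f_0(Z_i)$. Then $|I|$ is binomial $(n,\delta)$, and on $\{I=J\}$ the data have sub-density

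$$\prod_{i\notin J}f_*(z_i)\prod_{i\in J}(f_0-f_*)(z_i).$$

Keeping one term in the expansion of the product in $\mathcal D_\xi$ gives

$$\mathcal D_\xi\ge\epsilon^{|I|}\,m(Z_I)\prod_{i\notin I}f_*(Z_i), \tag{6.2}$$

with $m(Z_\emptyset)=1$.

On $\{|I|\le2\delta n\}$, let $\varphi$ be $\varphi_n$ applied to the first $\lceil n/2\rceil$ observations outside $I$. Given $I$, these are i.i.d. with density at most $f_0/(1-\delta)$. Hence $E[\varphi;\,|I|\le2\delta n]\le e^{-cn/2}$.

For $|J|\le2\delta n$, apply (6.2), cancel the factors $f_*$, and integrate first over the observations outside $J$:

$$\begin{aligned}
E\Big[(1-\varphi)\frac{\mathcal N}{\mathcal D_\xi};\,I=J\Big]
&\le\epsilon^{-|J|}\int\frac{\int_{\mathcal B_n}E_f(1-\varphi_n)\prod_{i\in J}f(z_i)\,d\Pi}{m(z_J)}\prod_{i\in J}(f_0-f_*)(z_i)\,d\mu(z_i)\\
&\le e^{-cn}(\delta/\epsilon)^{|J|}=e^{-cn}4^{|J|}.
\end{aligned}$$

The sum over these $J$ is at most $e^{-3cn/4}$. By Markov's inequality and Chernoff's bound for $|I|$,

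$$P(\mathcal N>e^{-cn/4}\mathcal D_\xi)\le 2e^{-cn/2}+e^{-\delta n/3}=:e_n,$$

uniformly in $\xi\in\mathcal A$.

By Fubini's theorem and Markov's inequality, with probability at least $1-2e_n$ the set of $\xi\in\mathcal A$ with $\mathcal N\le e^{-cn/4}\mathcal D_\xi$ has prior mass at least $\Pi(\mathcal A)/2$. On this event (6.1) gives $\Pi(\mathcal B_n\mid Z^n)\le2e^{-cn/4}/\Pi(\mathcal A)$. The Borel–Cantelli lemma completes the proof. $\square$

**Lemma 6.3.** *For an $\mathrm{MGLR}_x$ prior in which $\Phi^{-1}(V)$ has full support in $C(\mathcal X)$, every $(Q,f_0)$ is attainable.*

The proof is in Appendix B. For the set $\{|P_f\psi-P_0\psi|>\epsilon\}$, Hoeffding's inequality supplies the tests required by Theorem 6.2. This proves Theorem 5.2(a).

### 6.2. Strong consistency

Together with Lemmas 3.1 and 6.3, the next theorem proves Theorem 5.2(b) and the sufficiency in Theorem 5.2(c).

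**Theorem 6.4.** *Let $\Pi$ be an $\mathrm{MGLR}_x$ prior.*

*(i) If S1 holds and $Ee^{c\chi}<\infty$ for some $c>0$, the posterior is strongly consistent on $KL(\Pi)$.*

*(ii) If S1–S3 hold and $E\exp(\chi^{1+\eta})<\infty$ for some $\eta>0$, the posterior is strongly consistent at every attainable $(Q,f_0)$.*

Define the *size* of a component by

$$s=\chi+u,\qquad u=\lceil1+|\beta|+\omega\rceil .$$

If $u\le t$, the kernel (4.2) is bounded by $t$. Its first derivatives in $x,y,\beta,\omega$ are bounded by $Ct^3$ on all of $\mathcal X\times\mathbb R$. Under S1, therefore, the components of size at most $t$ can be divided into $e^{C_\delta t}$ classes within which

$$\|\log V-\log V'\|_\infty\le\delta,\qquad \|k-k'\|_\infty\le\delta .$$

We call these classes *$\delta$-cells*.

Errors in the logarithms of the sticks do not accumulate with the number of sticks.

**Lemma 6.5.** *Let $v_h,v'_h\in(0,1)$ satisfy $|\log v_h-\log v_h'|\le\delta$ for $h\le H$. The corresponding weights and remainders satisfy*

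$$\sum_{h\le H}|\pi_h-\pi_h'|+|R_H-R_H'|\le2\delta .$$

*Proof.* Use the same independent uniform variables $U_h$ to define the first $h\le H$ with $U_h\le v_h$ and the first with $U_h\le v_h'$. Set the index to $H+1$ if there is none. The two indices differ only if, at the first $h$ with $U_h\le\max(v_h,v_h')$, we have $U_h>\min(v_h,v_h')$. Given that $h$, this has probability at most $1-e^{-\delta}\le\delta$. $\square$

Put $d_T(S,S')=\sup_x\int_{-T}^T|S-S'|\,dy$.

**Lemma 6.6.** *Let $P_0(|Y|>T)\le\epsilon$. Let $H=H_n$, and let $\mathcal F_n$ be a set of component sequences on which $\int R_H\,dQ\le\epsilon$. Suppose that*

$$\log N(2\epsilon,\{S_H:\mathcal F_n\},d_T)\le n\epsilon^2/2 .$$

*Then $\mathcal B_n=\mathcal F_n\cap\{\|f-f_0\|>14\epsilon\}$ has tests as in Theorem 6.2.*

*Proof.* From each covering set that meets $\mathcal B_n$, choose a member $f_j$ of $\mathcal B_n$. Put $E_j=\{f_0>f_j,\ |y|\le T\}$. Then $P_0(E_j)-P_{f_j}(E_j)\ge7\epsilon-\epsilon$.

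For $f$ in the same covering set, $|P_f(E_j)-P_{f_j}(E_j)|\le4\epsilon$, so $P_f(E_j)\le P_0(E_j)-2\epsilon$. Reject if some $E_j$ has empirical frequency below $P_0(E_j)-\epsilon$. By Hoeffding's inequality, both error probabilities are at most $e^{-n\epsilon^2/2}$. $\square$

*Proof of Theorem 6.4(i).* Fix $\epsilon$ and $T$ as in Lemma 6.6. Let $H=\lceil\zeta n\rceil$ and

$$\mathcal F_n=\Big\{\sum_{h\le H}s_h\le C_1H,\ \int R_H\,dQ\le\epsilon\Big\}.$$

The size $s$ has an exponential moment. For large $C_1$, independent of $\zeta$, we thus have $\Pi(\mathcal F_n^c)\le e^{-H}+\rho^H/\epsilon$.

There are at most $2^{C_1H}e^{C_\delta C_1H}$ choices of sizes and $\delta$-cells for the first $H$ components. By Lemma 6.5, each choice determines $S_H$ to within $(2+2T)\delta$ in $d_T$. Lemma 6.6 applies once $\delta$, and then $\zeta$, is small enough.

Under the KL property, sets with exponentially small prior mass, and sets admitting tests with exponentially small errors, have posterior mass tending to zero a.s. (Schwartz, 1965; Ghosal, Ghosh and Ramamoorthi, 1999, proof of Theorem 2). Apply this to $\mathcal F_n^c$ and $\mathcal B_n$. $\square$

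For part (ii), fix $r$ with $1<r<\min(1+\eta,2)$. The following bound holds for all data, whatever their source. It is proved in Appendix C.

**Lemma 6.7.** *Under the assumptions of Theorem 6.4(ii), there are an integer $C_0$ and a constant $C$ such that, with $H=2C_0n$, for all $n\ge2$ and all $z^n$,*

$$\Pi\Big(\sum_{h\le H}s_h^r>Cn\log n\ \Big|\ z^n\Big)\le e^{-n},\qquad E\Big[\int R_H\,dQ\ \Big|\ z^n\Big]\le2e^{-n}.$$

**Lemma 6.8.** *Assume S1 and S2, and let $H\le Cn$. For all $\epsilon,T>0$,*

$$\log N\Big(\epsilon,\Big\{S_H:\sum_{h\le H}s_h^r\le Cn\log n\Big\},d_T\Big)=o(n).$$

*Proof.* Let $b=(B+3)(p+1)+1$ and $L=n^{1/(2b)}$, and fix $\delta>0$. Call $h\le H$ *heavy* if $s_h>L$, and *light* otherwise.

*Heavy components.* Their sizes sum to at most $M=CL^{1-r}n\log n$. Their positions, sizes and $\delta$-cells can be chosen in at most $(H+1)^M2^Me^{C_\delta M}=e^{o(n)}$ ways.

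*Light components.* For $0\le h\le H$, form the partial mixtures of the light components alone:

$$U_h=\prod_{l\le h,\ l\text{ light}}(1-V_l),\qquad G_h=\sum_{l\le h,\ l\text{ light}}V_lU_{l-1}k_l .$$

The functions $G_h$ and $1-U_h$ take values in $[0,L]$ and are nondecreasing in $h$. Apply Lemma 6.5 to the light sticks evaluated at two points $x,x'$. With S2 and the derivative bounds on $k_l$, it shows that all these functions are Lipschitz with constant $L'=CL^{B+3}$, regardless of $h$.

Take a $\delta/(4L')$-net of $\mathcal X\times[-T,T]$. It has $O(L^{b-1})$ points. At each point, record the two sequences

$$h\mapsto\lfloor2G_h/\delta\rfloor,\qquad h\mapsto\lfloor2(1-U_h)/\delta\rfloor .$$

A nondecreasing integer sequence is determined by the first time it reaches each level. Each sequence therefore has at most $(H+2)^{2L/\delta+1}$ possible values. The number of possible records is $\exp\{O(L^b\log n)\}=e^{o(n)}$.

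Two component sequences with the same record satisfy $|G_h-G_h'|\le\delta$ and $|U_h-U_h'|\le\delta$ on $\mathcal X\times[-T,T]$, for all $h$.

*Combining the two.* Let $\pi_h^*$ and $R^*$ be the weights and remainder formed from the heavy sticks alone. Then

$$S_H=\sum_{h\text{ heavy}}\pi_h^*\,(G_h+U_hk_h)+R^*G_H. \tag{6.3}$$

Indeed, a heavy $k_h$ has coefficient $\pi_h^*U_h=\pi_h$. A light $k_l$ has coefficient

$$V_lU_{l-1}\Big(\sum_{h>l,\ h\text{ heavy}}\pi_h^*+R^*\Big)=V_lU_{l-1}\prod_{h<l,\ h\text{ heavy}}(1-V_h)=\pi_l .$$

Formula (6.3) is a convex combination of sub-probability densities in $y$. If two sequences have the same heavy positions, heavy cells and light record, Lemma 6.5 gives

$$d_T(S_H,S_H')\le2\delta+(2T\delta+\delta+2T\delta).$$

Take $\delta=\epsilon/(3+4T)$. $\square$

*Proof of Theorem 6.4(ii).* With $H$ and $C$ from Lemma 6.7, let

$$\mathcal F_n=\Big\{\sum_{h\le H}s_h^r\le Cn\log n,\ \int R_H\,dQ\le\epsilon\Big\}.$$

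Then $\Pi(\mathcal F_n^c\mid z^n)\le(1+2/\epsilon)e^{-n}$ for all data. By Lemmas 6.8 and 6.6 and Theorem 6.2, the posterior mass of $\mathcal F_n\cap\{\|f-f_0\|>14\epsilon\}$ tends to zero a.s. $\square$

## 7. Posterior inconsistency for heavy-tailed inverse bandwidths

In this section $\Pi$ is the prior of Theorem 5.2. Put

$$g_w(y)=w\phi(y-1)+(1-w)\phi(y),\qquad \Delta(v)=\{\Phi(v)-1/2\}/4 .$$

Then $|\Delta|<1/8$, and

$$|\log g_w-\log g_{w'}|\le4|w-w'|\qquad\text{for }w,w'\in[1/4,3/4]. \tag{7.1}$$

**Theorem 7.1.** *Suppose $E\exp(cA^{p/2})=\infty$ for all $c>0$. There exist $\epsilon>0$, a law $Q$ with Lebesgue density $q\ge1/2$, and a measurable $w:\mathcal X\to[3/8,5/8]$ such that $f_0(y\mid x)=g_{w(x)}(y)$ satisfies $(Q,f_0)\in KL(\Pi)$ and*

$$\liminf_{n\to\infty}E_{f_0}\Pi(\|f-f_0\|\le\epsilon\mid Z^n)=0 .$$

We first isolate the effect of a single stick. Let $\tilde w:\mathcal X\to[3/8,5/8]$ be continuous, and consider the configuration

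$$V_1=\tilde w-\tfrac18,\qquad V_2=\frac{7/8-\tilde w}{9/8-\tilde w},\qquad V_4=1,\qquad (k_1,k_2,k_3,k_4)=(g_1,g_0,g_1,g_0).$$

It has $R_2=1/4$ and $S_4=g_{\tilde w+\Delta(\alpha_3)}$.

Fix $\zeta>0$. If $V_1,V_2,V_4$ are uniformly close to these values, each of the four weights is at least $e^{-\zeta/2}$ times its value in the configuration, whatever $\alpha_3$ is. If the atom parameters are close, each kernel is at least $e^{-\zeta(1+y^2)/2}$ times its value. By full support, there is thus an event $\Omega$ of positive prior probability, independent of $(A_3,\alpha_3)$, on which

$$f(y\mid x)\ge e^{-\zeta(1+y^2)}\,g_{\tilde w(x)+\Delta(\alpha_3(x))}(y)\quad\text{for all }x,y. \tag{7.2}$$

For $W\sim N(0,\tau^2)$, let $\Gamma_j=E\,g_{1/2+\Delta(W)}^{\otimes j}$, a density on $\mathbb R^j$. Since $E\Delta(W)=0$, we have $\Gamma_1=g_{1/2}$. Thus a rapidly oscillating $\alpha_3$ costs nothing at isolated observations. Under $\Gamma_2$ the two coordinates are correlated, so

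$$\kappa=\int\Gamma_2\log\big(\Gamma_2/g_{1/2}^{\otimes2}\big)>0 .$$

Put $\epsilon_0=\min(\kappa/36,1/2)$ and

$$\mathcal B=\Big\{f:\int_{\mathcal X}\|f(\cdot\mid x)-g_{1/2}\|_1\,dx\le\epsilon_0\Big\}.$$

Let $\mathcal C$ be the class of laws with density $q(x)g_{w(x)}(y)$, where $q$ and $w$ are constant on the cubes of some dyadic partition of $\mathcal X$, and

$$q>1/2,\qquad 3/8\le w\le5/8,\qquad \lambda\{w\ne1/2\}<\epsilon_0 .$$

The following lemma is proved in Appendix D.

**Lemma 7.2.** *Under the assumption of Theorem 7.1, let $P\in\mathcal C$ and let $\delta>0$ satisfy $(1-\delta)\min q>1/2$. There are arbitrarily large $n$ for which some probability measure $\tilde P$ gives $P'=(1-\delta)P+\delta\tilde P\in\mathcal C$ and $E_{P'}\Pi(\mathcal B\mid Z^n)\le\delta$.*

*Proof of Theorem 7.1.* Start from $q\equiv1$ and $w\equiv1/2$. Apply Lemma 7.2 repeatedly to obtain laws $P^{(j)}\in\mathcal C$, increasing sample sizes $n_j$, and numbers $\delta_j$ with $\delta_{j+1}\le\delta_j/(2n_j)$ and $E_{P^{(j)}}\Pi(\mathcal B\mid Z^{n_j})\le\delta_j$.

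The functions $q_j$ and $q_jw_j$ converge in $L_1(\lambda)$. Their limits define a law $P_0$ with density $q\,g_w$, where $q\ge1/2$, $w\in[3/8,5/8]$ and $\lambda\{w\ne1/2\}\le\epsilon_0$. The $n_j$-fold products of $P_0$ and $P^{(j)}$ differ in total variation by at most $n_j\sum_{i>j}\delta_i\le\delta_j$. Hence

$$E_{f_0}\Pi(\mathcal B\mid Z^{n_j})\le2\delta_j\to0 .$$

Since $q\ge1/2$ and $\int\|g_{w(x)}-g_{1/2}\|_1\,dx\le\epsilon_0/4$, the set $\mathcal B$ contains $\{\|f-f_0\|\le\epsilon_0/4\}$.

Finally, choose a continuous $\tilde w$ with $\int|\tilde w-w|\,dQ\le\zeta$. The event $\Omega\cap\{\|\alpha_3\|_\infty\le\zeta\}$ has positive probability. On it, (7.1) and (7.2) give $\int f_0\log(f_0/f)\,d\mu\le8\zeta$. Thus $(Q,f_0)\in KL(\Pi)$. $\square$

This completes the proof of Theorem 5.2.

## 8. Discussion

Infinitely many equally flexible sticks are compatible with consistency. In fact their common distribution is what gives (4.1), and with it consistency at every conditional density. The danger lies in the bandwidth: in Theorem 7.1 one oscillating stick is enough to beat all densities near the truth.

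Three limitations remain. First, for tails between the conditions in (b) and (c), including $A^{p/2}$ gamma, we have not determined whether strong consistency extends beyond the KL support. Second, the counterexample uses a clustered design and a discontinuous weight, so weaker tail conditions may suffice under regularity assumptions. Third, we make no claim in the supremum-$L_1$ topology considered in the preprint version of Pati, Dunson and Tokdar. A universal statement is impossible there, because the data identify $f_0$ only $Q$-almost everywhere.

## Appendix A: Proof of Lemma 3.1

Let $J=\lceil A^{1/2}\rceil$ and $\tilde\alpha(x)=\alpha(x/J)$ on $[0,J]^p$. Given $A$, its covariance is $\tau^2e^{-b^2|x-x'|^2}$ with $b\le1$, and $b\ge1/2$ if $J\ge2$. For each of the $J^p$ unit cubes $D$ of $[0,J]^p$, put

$$M_D=\lceil1+\|\tilde\alpha\|_{C^{2p}(D)}\rceil,\qquad \chi=\sum_DM_D,\qquad \Upsilon=\sum_DM_D^2 .$$

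*S1 and S2.* Since $0\le(\log\Phi)'(v)\le1+|v|$, the function $\log\Phi$ is $M_D$-Lipschitz on $[1-M_D,M_D-1]$. The ball of radius $M$ in $C^{2p}([0,1]^p)$ has sup-norm entropy at most $C(M/t)^{1/2}$ at precision $t$ (Kolmogorov and Tikhomirov, 1961). Take $t=\delta/M_D$. Given the sequence $(M_D)$, the entropy of $\log V$ at precision $\delta$ is then at most $C_\delta\sum_DM_D$. There are at most $2^t$ such sequences with sum at most $t$, and the length of the sequence determines $J$. This proves S1. Also, $\log V$ is Lipschitz with constant $\sqrt p\,J\max_DM_D^2\le\sqrt p\,\chi^3$, which is S2.

*S3.* Write $\alpha(x)=\alpha(0)e^{-A|x|^2}+\alpha^\circ(x)$, where $\alpha(0)\sim N(0,\tau^2)$ is independent of $(A,\alpha^\circ)$. Choose $M$ with $P(A\le M,\ \|\alpha^\circ\|_\infty\le M)>0$, and put $v=e^{pM}\{M+\sqrt{2\log(1/t)}\}$. On that event, $\alpha(0)\in[-v-1,-v]$ implies

$$-v-1-M\le\alpha(x)\le-\sqrt{2\log(1/t)}\quad\text{for all }x.$$

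Since $v^2\le C\log(1/t)$ for $t\le1/2$, S3 follows from the usual normal tail bounds.

*Moments.* Sobolev embedding on each unit cube gives

$$\Upsilon\le CJ^p+C\sum_{j_1+\dots+j_p\le3p}\|\partial^j\tilde\alpha\|^2_{L_2([0,J]^p)}.$$

Given $A$, each squared norm has the form $\sum_i\lambda_iW_i^2$ with independent standard normal $W_i$ and $\sum_i\lambda_i\le CJ^p$. Moreover $\max_i\lambda_i\le C$. For $J=1$ this follows from the trace bound. For $J\ge2$ it follows from Schur's test, because each derivative of $e^{-b^2|x|^2}$ has $L_1(\mathbb R^p)$ norm bounded over $b\in[1/2,1]$.

The formula $E\exp(\theta\sum\lambda_iW_i^2)=\prod(1-2\theta\lambda_i)^{-1/2}$ and Hölder's inequality now give $\theta_0>0$ such that

$$E[e^{\theta\Upsilon}\mid A]\le e^{C\theta J^p},\qquad 0\le\theta\le\theta_0 .$$

As $\chi\le\Upsilon$, this proves (i).

For (ii), use $\chi^2\le J^p\Upsilon$. For $1<r<2$, Young's inequality gives $\chi^r\le\theta_0\Upsilon+CJ^{pr/(2-r)}$. Choose $r$ so close to $1$ that $pr/(2-r)<p+2\eta$. $\square$

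## Appendix B: Proof of Lemma 6.3

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and convolve in $y$. By dominated convergence, $\|f_0*\phi_\sigma-f_0\|\to0$ as $\sigma\to0$.

Partition $\mathbb R$ into intervals $I_1,\dots,I_K$. Two of them make up $\{|y|>T\}$, and the others have length at most $t$. Choose $c_j\in I_j$ and put $w_j(x)=\int_{I_j}f_0(y\mid x)\,dy$. Then

$$\Big\|f_0*\phi_\sigma-\sum_jw_j\phi_\sigma(\cdot-c_j)\Big\|\le t/\sigma+2P_0(|Y|>T).$$

Approximate $(w_j)$ in $L_1(Q)$ by a continuous vector function. Project it onto the simplex, and mix in a small multiple of the uniform vector. We obtain $f^*=\sum_jw_j^*\phi_\sigma(\cdot-c_j)$ with continuous, strictly positive weights and $\|f^*-f_0\|<\epsilon$.

The continuous sticks

$$v_j=\frac{(1-2\epsilon)w_j^*}{1-(1-2\epsilon)\sum_{l<j}w_l^*}\in(0,1)$$

and the atoms $\phi_\sigma(\cdot-c_j)$ give $R_K\equiv2\epsilon$ and $\|S_K-f_0\|<3\epsilon$. A small neighborhood of these sticks and atom parameters lies in $\mathcal A$ and has positive prior probability. $\square$

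## Appendix C: Proof of Lemma 6.7

Expand the likelihood over labels $\ell\in\mathbb N^n$:

$$\prod_if(z_i)=\sum_\ell\prod_hF_h(V_h)K_h(\beta_h,\omega_h),$$

where

$$F_h(V)=\prod_{\ell_i=h}V(x_i)\prod_{\ell_i>h}\{1-V(x_i)\},\qquad K_h=\prod_{\ell_i=h}k(z_i).$$

The posterior probability of $\ell$ is proportional to $\prod_hEF_h\,EK_h$. Given $\ell$, all sticks and atoms are independent, with their prior laws tilted by $F_h$ and $K_h$.

*Step 1: depth.* The labels are determined by an ordered partition of $\{1,\dots,n\}$, together with the number of unused labels immediately before each block. Each unused label before a given block contributes the same factor $E\prod_i\{1-V(x_i)\}\le\rho$, where the product runs over that block and all later ones. The factors from used labels depend only on the ordered partition.

Given the ordered partition, the at most $n$ gaps are thus independent geometric variables with ratios at most $\rho$. Each gap $G$ satisfies $E\rho^{-G/2}\le(1-\sqrt\rho)^{-1}$. For a large integer $C_0$,

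$$\Pi(\max_i\ell_i>C_0n\mid z^n)\le\rho^{(C_0-1)n/2}(1-\sqrt\rho)^{-n}\le e^{-n}.$$

If $\max_i\ell_i\le C_0n$, the components beyond $C_0n$ retain their prior law. Then $E[R_H(x)\mid\ell,z^n]\le\rho^{C_0n}\le e^{-n}$ for every $x$. This proves the second assertion.

*Step 2: sticks.* Fix $\ell$ and $h$, and let $j=|\{i:\ell_i=h\}|$. We have $F_h\le1$. By S3 with $t=1/n$,

$$EF_h\ge n^{-C}n^{-Cj}(1-1/n)^n .$$

Since $Ee^{2\chi^r}<\infty$,

$$E[e^{2\chi^r}F_h]/EF_h\le n^{C(j+1)}. \tag{C.1}$$

*Step 3: atoms.* Suppose $u=v$, so that $v\ge2$, and put $t=2v^2$. For $|\beta^\circ|\le1$ and all $x,y$,

$$(\omega/t)^2(y-\tilde x'\beta^\circ)^2\le\omega^2(y-\tilde x'\beta)^2+p+1 .$$

Hence $K_h(\beta,\omega)\le(Ct)^jK_h(\beta^\circ,\omega/t)$. Let $\bar K(\omega)$ be the prior mean of $K_h(\cdot,\omega)$ over $\beta$. Averaging over $|\beta^\circ|\le1$ gives

$$K_h(\beta,\omega)\le C(Ct)^j\bar K(\omega/t).$$

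Choose $0<c_1\le b_0/2$ with $Ee^{c_1|\beta|^2}<\infty$. For some $c>0$,

$$1\{u=v\}\le Ce^{-cv^2}e^{c_1(|\beta|^2+\omega^2)}.$$

The density of $\omega$ is proportional to $\omega^{2a_0-1}e^{-b_0\omega^2}$. Since $t^2\ge2$, a change of variables gives

$$E[e^{c_1\omega^2}\bar K(\omega/t)]\le t^{2a_0}E\bar K(\omega)=t^{2a_0}EK_h .$$

Summing over $v$ and using $r<2$,

$$\frac{E[e^{2u^r}K_h]}{EK_h}\le C\sum_{v\ge2}e^{2v^r-cv^2}(Cv^2)^{j+2a_0}\le(j+2)^{C(j+1)}. \tag{C.2}$$

Finally, $s^r\le2\chi^r+2u^r$, and the counts $j$ sum to $n$ over all $h$. By (C.1), (C.2) and conditional independence,

$$E\Big[\exp\sum_{h\le H}s_h^r\ \Big|\ \ell,z^n\Big]\le n^{C(n+H)}.$$

Markov's inequality gives the first assertion. $\square$

## Appendix D: Proof of Lemma 7.2

We choose $\tilde P$ at random and bound the average of $E_{P'}\Pi(\mathcal B\mid Z^n)$. Throughout, $q$ and $w$ belong to the given law $P$.

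*Step 1: parameters.* Let $\bar q=\max(2,\max q)$ and $D=\{w=1/2\}$, so that $\lambda(D)>1/2$. Fix $\zeta>0$ with

$$9\sqrt\zeta\le\delta/2,\qquad 4\sqrt\zeta\le\kappa\delta/24 .$$

Choose a continuous $\tilde w:\mathcal X\to[3/8,5/8]$ with $\int|\tilde w-w|\,dx\le\zeta/\bar q$, and take $\Omega$ as in (7.2).

Put $e(R)=\sum_{j\ge1}(2j+3)^pe^{-j^2R^2}$. By volume comparison, $e(R)$ bounds $\sum_{x\ne0}e^{-|x|^2}$ over any $R$-separated subset of $\mathbb R^p$ containing $0$. Choose an integer $R\ge1/\zeta$ with $\tau^2Re(R)\le\zeta^2/2$. Then choose $\vartheta>0$ with $R\bar q(2R)^p\vartheta\le\zeta$.

Let $a_n=(n/\vartheta)^{1/p}$. Since $A^{p/2}$ has no exponential moment,

$$\limsup_{t\to\infty}t^{-1}\log P(A^{p/2}>t)=0 .$$

Along a subsequence of $n$, to which we now restrict, there are therefore finite $a_n'$ with

$$P(a_n\le A^{1/2}\le a_n')\ge e^{-o(n)}. \tag{D.1}$$

*Step 2: the perturbation.* Let $M=\lceil\delta n\rceil$. Take a dyadic partition on whose cubes $q$ and $w$ are constant. Make it so fine that the cubes have diameter at most $1/(na_n')$, and that any $M$ of them together with $\{w\ne1/2\}$ have volume less than $\epsilon_0$.

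Independently for $c=1,\dots,M$, draw a cube $D_c$ uniformly from those contained in $D$, and draw $W_c\sim N(0,\tau^2)$. Set

$$\tilde P=\frac1M\sum_{c=1}^M\mathrm{Unif}(D_c)\otimes g_{1/2+\Delta(W_c)} .$$

Every realization gives $P'\in\mathcal C$.

Generate the sample by first assigning each observation a source. The source is $P$ with probability $1-\delta$, and cluster $c$ with probability $\delta/M$. Let $n_c$ be the number of observations from cluster $c$. The pair $(n_1,n_2)$ converges to independent Poisson(1) variables, and $E8^{n_1}\le e^7$. By Chebyshev's inequality,

$$M^{-1}\sum_cb(n_c)\to E\,b(\mathrm{Poisson}(1))\ \text{ in probability, whenever }|b(j)|\le C2^j. \tag{D.2}$$

The observations from one cluster form a *group*. Each observation from $P$ is a group by itself. Given the sources, different groups are independent, and each $X_i$ has density at most $\bar q$.

Write $\Pi(\mathcal B\mid Z^n)=\mathcal N/\mathcal D$. Here $\mathcal N$ and $\mathcal D$ are the prior integrals of $\prod_if(Z_i)/g_{w(X_i)}(Y_i)$ over $\mathcal B$ and over the whole space, respectively.

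*Step 3: the numerator.* Fix $f\in\mathcal B$, and put $t(x)=\|f(\cdot\mid x)-g_{1/2}\|_1/2\in[0,1]$. Given the sources, an observation from $P$ contributes a factor with mean one.

For an observation from cluster $c$ we have $w(X_i)=1/2$. Since $|g_{1/2+\Delta}/g_{1/2}-1|\le1/4$, the mean of its factor given $X_i$ and $W_c$ is at most $1+t(X_i)$. Each such $X_i$ is marginally uniform on $D$, so $Et(X_i)\le\epsilon_0$. By Hölder's inequality and convexity, the cluster contributes a factor with mean at most

$$E\{1+t(X_i)\}^{n_c}\le1+2^{n_c}\epsilon_0 .$$

Hence $E[\mathcal N\mid\text{sources}]\le\exp(\epsilon_0\sum_c2^{n_c})$. By (D.2), $M^{-1}\sum_c2^{n_c}\to e<3$. With probability tending to one,

$$\log\mathcal N\le3\epsilon_0M\le\kappa M/12. \tag{D.3}$$

*Step 4: decorrelation.* Define

$$\psi_i(v)=\log\frac{g_{w(X_i)+\Delta(v)}(Y_i)}{g_{w(X_i)}(Y_i)} .$$

By (7.1), $|\psi_i|\le1/2$ and $\psi_i$ is 1-Lipschitz. For a group $G$, put $T_G=\log E_W\exp\sum_{i\in G}\psi_i(W)$, where $W\sim N(0,\tau^2)$. Then $|T_G|\le|G|/2$.

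Call a group *regular* if it has at most $R$ members, and each of their predictors is farther than $R/a_n$ from all predictors in other groups. Let $n^*$ be the number of observations in irregular groups. An observation lies in a group with more than $R$ members with probability at most $1/R\le\zeta$. Given the sources, a group with at most $R$ members violates the separation with probability at most $Rn\bar q(2R/a_n)^p\le\zeta$. Thus $En^*\le2\zeta n$.

Fix the data and a value $A^{1/2}\in[a_n,a_n']$. Let $\Sigma$ be the covariance matrix of the $\alpha(X_i)$ over observations in regular groups. Let $\Sigma_0$ have entry $\tau^2$ within groups and $0$ between groups.

In a row of $\Sigma-\Sigma_0$, the entries from the same group have absolute sum at most $\tau^2R/n^2$. For the other entries, take the nearest member of each other group. These points are $R$-separated after scaling by $A^{1/2}$, so those entries sum to at most $\tau^2Re(R)$. For large $n$, therefore, $\|\Sigma-\Sigma_0\|_{\rm op}\le\zeta^2$. Operator monotonicity of the square root gives $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_{\rm op}\le\zeta$.

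Let $F(v)=\sum\psi_i(v_i)$, summed over regular groups, and let $\mathbf W$ be a standard normal vector of the same dimension. On $\{|\mathbf W|\le3\sqrt n\}$,

$$F(\Sigma^{1/2}\mathbf W)\ge F(\Sigma_0^{1/2}\mathbf W)-3\zeta n .$$

The complementary event has probability at most $e^{-2n}$, and $|F|\le n/2$. It follows that

$$Ee^{F(\Sigma^{1/2}\mathbf W)}\ge\tfrac12e^{-3\zeta n}Ee^{F(\Sigma_0^{1/2}\mathbf W)}=\tfrac12\exp\Big(\sum_{G\text{ regular}}T_G-3\zeta n\Big).$$

Restoring the irregular groups costs at most $n^*/2$ on each side. Using (D.1), we obtain

$$\log E_\alpha\exp\sum_{i\le n}\psi_i\{\alpha(X_i)\}\ge\sum_GT_G-n^*-3\zeta n-o(n). \tag{D.4}$$

*Step 5: the denominator.* By (7.1), (7.2), (D.4) and the independence of $\Omega$ and $\alpha_3$,

$$\log\mathcal D\ge\sum_GT_G-\Xi-3\zeta n-o(n),$$

where

$$\Xi=\zeta\sum_i(1+Y_i^2)+4\sum_i|\tilde w-w|(X_i)+n^* .$$

Since $E\Xi\le9\zeta n$, we have $\Xi\le\sqrt\zeta\,n$ with probability at least $1-\delta/2$.

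A group with one member has $T_G=0$, because $g_w$ is affine in $w$ and $E\Delta(W)=0$. For cluster $c$, $T_G$ equals $\log(\Gamma_{n_c}/g_{1/2}^{\otimes n_c})$ evaluated at the responses, and these responses have density $\Gamma_{n_c}$.

Given the sources, the cluster terms are therefore independent. Each has nonnegative mean and variance at most $n_c^2$, and the mean is $\kappa$ when $n_c=2$. A Poisson(1) variable equals $2$ with probability greater than $1/6$. So (D.2) and Chebyshev's inequality give $\sum_GT_G\ge\kappa M/6$ with probability tending to one.

Combining this with (D.3), with probability at least $1-\delta/2-o(1)$,

$$\log\Pi(\mathcal B\mid Z^n)\le-\kappa M/12+4\sqrt\zeta\,n+o(n)\le-\kappa\delta n/24+o(n).$$

For large $n$ in the subsequence, the average of $E_{P'}\Pi(\mathcal B\mid Z^n)$ over the choice of $\tilde P$ is thus at most $\delta$. Some realization of $\tilde P$ has the required property. $\square$
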